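# Exact Neural Nets of Optimal Size for Recursive Visual Grammars with Few Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an exact change of variables from the posterior of a context-free visual grammar to a sparse constrained neural net. The grammar may be recursive. Suppose that it has at most $K$ types and $K$ rules, each rule having at most two children, that derivation trees have at most $n$ nodes, and that the image has $N$ features. The net then has $O(N\log N+n\log K+K^c)$ neurons and connections, where $c$ is an absolute constant, and a vector-valued neuron or one evaluation of a rule's energy counts as a unit. Its legal binary states correspond one-to-one with the explanations of the image, and its objective reproduces their energies with no entropy correction. For $4\le K\le n^{1/c}$ and $n\ge 2N$ the size is optimal up to a constant factor, in the worst case over grammars. Mjolsness's Frameville theorem treats three-level hierarchies, uses quadratically many neurons, and represents each explanation factorially many times. Our result concerns representation only: its constants are very large, and we prove nothing about the dynamics of the net.

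## Contents

1 Introduction
2 Example: A Relabelling Rule Alone
3 Recursive Grammars
4 Discussion

## 1 INTRODUCTION

We ask how small a neural net can be if it must represent the posterior of a visual grammar exactly. The starting point is Theorem 1 of (Mjolsness, 1990), which we call the Frameville theorem. It replaces a global assignment $P$ of model parts to image features by match variables $M$ and grouping variables $ina$, subject to constraints on 0/1 variables alone.

That theorem has three limitations.

1. The grammar is a tree of three levels, without recursion, specialization (*ISA*) or relations between siblings.
2. The correspondence is one-to-one only after auxiliary permutations $Q$ are adjoined. Summing them out puts log-factorial terms into the objective.
3. The net is quadratic in the size of the scene, since $ina$ has an entry for every possible part and whole. Already in his Section 2.5, Mjolsness asks whether one factor in the cost of a match matrix could be made logarithmic, perhaps by approximating.

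Theorem 1 below removes all three limitations for context-free grammars, given a bound $n$ on the size of the derivation tree. No approximation is made. When the number of rules is at most a small power of $n$ and $n\ge2N$, the entire net is within a constant factor of the number of bits needed, in the worst case, to name an explanation.

Later work on scene grammars still uses large arrays of indicator variables. Nazábal et al. (2023) perform variational inference on a match matrix. The factor graphs of Chua and Felzenszwalb (2020) have variables for every discrete pose, and their product formula is exact for acyclic grammars. Those models allow a part to have several parents in one scene, which ours do not.

The closest results on size concern a single permutation. Algebraic transformations that make optimizing nets cheaper go back to (Mjolsness and Garrett, 1990). The network of (Waksman, 1968) realizes every permutation with $O(N\log N)$ switches, but different permutations have different numbers of settings, which would bias a Boltzmann sum. Goemans (2015) describes the permutahedron by $O(N\log N)$ inequalities, using real variables to hold ranks. With binary variables only, the best one-to-one encoding we know is that of Friedl et al. (2026). It passes binary labels through a sorting network and uses $O(N\log^2N)$ variables. We obtain $O(N\log N)$, and the saving comes from never writing the labels down. The same is done for the types of a grammar: the type of an instance is recorded by its position in an array.

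Several ingredients are borrowed. Describing a labelling by successive splits is the idea of the wavelet tree (Grossi et al., 2003), and sorted position stands in for labels in the tree indexes of (Ferragina et al., 2009). The two-parameter recursion in Lemma 2 comes from (Lin et al., 2019; Asharov et al., 2021). The use of homogeneous blocks in Lemma 4 follows (Koucký and Král, 2021). Balanced splitting of trees with a hole goes back to (Brent, 1974; Ruzzo, 1980).

Section 2 fixes the network model and treats one permutation. Section 3 proves the main theorem and compares it with Frameville. Section 4 lists what remains open.

## 2 EXAMPLE: A RELABELLING RULE ALONE

### 2.1 Networks and Their Cost

A *binary neuron* is a constant, an unconstrained *choice neuron*, or a *gate*. A gate is constrained to be the AND of two earlier binary neurons, or the negation or copy of one. Some binary neurons are *tests* and are constrained to equal 1. A 0/1 state is *legal* if it satisfies all these constraints. A legal state is determined by its choice neurons.

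The four kinds of constraint have the nonnegative penalties

$$ab-2az-2bz+3z,\qquad (a+z-1)^2,\qquad (a-z)^2,\qquad 1-z, \tag{1}$$

the first due to (Rosenberg, 1975). Trees of copies bound the fan-out at a constant factor in size. So the legal states are exactly the zeros of a quadratic penalty in which each variable occurs in $O(1)$ terms, each with bounded integer coefficients.

An *analog neuron* holds a vector in $\mathbb R^D$. It is a constant, an image feature, a *free neuron*, or a *selector*

$$\mathbf y=(1-b)\,\mathbf y'+b\,\mathbf y'',$$

where $b$ is binary and $\mathbf y',\mathbf y''$ are earlier analog neurons. Selector equations hold exactly, like equation (86) of (Mjolsness, 1990). A *fit unit* adds $b\,H(\theta;\mathbf x,\mathbf y,\mathbf z)$ to the objective, where the four arguments are analog neurons and $H$ is a fixed function. The unit is *enabled* when $b=1$.

The *cost* of a network is its number of neurons and fit units. This also bounds the number of connections, up to a constant factor. No analog value influences a binary neuron, so syntax cannot be hidden in the precision of real numbers.

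An *array* consists of *lines*, each holding a *record* of $w\ge1$ binary or analog values. We call $w$ the width. On an array of $m$ lines, the following standard operations cost $O(m)$: counting marked lines in binary, marking an interval given its binary endpoints, and scanning with a finite automaton.

Networks will be built in stages. If a test fails, the state is illegal whatever the later stages do. We therefore specify each stage only on valid inputs.

### 2.2 Exchanging Records

The first lemma is a routing tool. Its plan of thinning, compressing and recursing is that of (Pippenger, 1996). The circuit versions in (Asharov et al., 2021; Koucký and Král, 2021; Lin and Shi, 2022) lose iterated-logarithm factors for narrow records, so we include a proof of the form we need.

**Lemma 1.** Suppose that some of $m$ lines are marked red and equally many others are marked blue. A network of cost $O(mw)$, without choice neurons, swaps the red records with the blue records in pairs and leaves the other records in place. The pairing depends only on the marks.

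*Proof.* Let $V_\ell=(\mathbb Z/2^\ell\mathbb Z)^2$. Consider the eight permutations sending $(x,y)$ to

$$(x\pm2y,\,y),\quad (x\pm(2y+1),\,y),\quad (x,\,y\pm2x),\quad (x,\,y\pm(2x+1)).$$

They define an undirected 8-regular multigraph whose second eigenvalue is at most $5\sqrt2$ (Gabber and Galil, 1981; Hoory et al., 2006, Theorem 8.2). Add eight copies of the identity. The resulting averaging operator has its nontrivial eigenvalues in $[0,0.95]$.

Put $\lambda=2^{-10}$ and fix $t$ with $0.95^t\le\lambda$. Let $g_1,\dots,g_d$, with $d=16^t$, be all words of length $t$ in the sixteen maps. These permutations commute with the reduction $V_\ell\to V_{\ell-1}$. The eigenvalue bound gives, for $X,Y\subseteq V_\ell$,

$$\left|\frac{\#\{(v,i):v\in X,\ g_iv\in Y\}}{d}-\frac{|X||Y|}{4^\ell}\right|\le\lambda\sqrt{|X||Y|}. \tag{2}$$

Pad $m$ to a power of 4 with unmarked lines. The case $m\le d$ has cost $O(w)$, so let $m=d\,4^\ell$ with $\ell\ge1$.

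*Step 1: thinning.* Identify the lines with the set $V_{\ell'}$ of size $m$. Visit the pairs $(v,i)$ in a fixed order. If $v$ is red and $g_iv$ is blue, swap their records and unmark both. Suppose that $\rho$ lines of each colour remain. No pair leads from a red line to a blue one, so (2) gives $\rho^2/m\le\lambda\rho$. Thus at most $2\lambda m$ lines remain marked.

*Step 2: distributing.* Now identify the lines with the arcs $(v,i)\in V_\ell\times\{1,\dots,d\}$, where $(v,i)$ has tail $v$ and head $g_iv$. Let $F$ be any set of at most $2\lambda d4^\ell$ arcs. We claim that $O(4^\ell)$ gates can assign each arc of $F$ to its tail or its head so that no vertex receives more than $d/4$ arcs.

For $\ell=0$, assign every arc to its tail. For $\ell\ge1$, call a vertex *heavy* if it is incident to more than $d/4$ ends of arcs of $F$. The set $Y$ of heavy vertices satisfies $|Y|\le8|F|/d\le16\lambda4^\ell$. Let $F'$ consist of the arcs of $F$ with both ends heavy. By (2),

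$$|F'|\le d|Y|\,(16\lambda+\lambda)\le136\lambda|F|\le|F|/4 .$$

So the reduction of $F'$ to level $\ell-1$ satisfies the hypothesis there. Solve that problem recursively, and give each arc of $F'$ the same choice, tail or head, as its reduction. Assign each arc of $F\setminus F'$ to an end that is not heavy, preferring the tail.

A vertex that is not heavy receives at most $d/4$ arcs by definition. A heavy vertex $y$ receives only arcs of $F'$. Each of them is determined by its index $i$ and its chosen end, and the reduced arc has the same index and chosen end. These arcs therefore reduce to distinct arcs assigned to the reduction of $y$, and there are at most $d/4$ of them. The work outside the recursion is constant per vertex, which proves the claim.

*Step 3: recursing.* Apply the claim to the marked lines. Give each vertex $d/4$ slots, and copy into them, in a fixed order, the records and marks of the arcs it receives. Leave the other slots unmarked. Solve the exchange problem on these $m/4$ slots and copy the records back along the same routes. The cost satisfies $T(m)\le T(m/4)+O(mw)$. Q.E.D.

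### 2.3 A Network without Labels

A partition of $\{1,\dots,m\}$ into intervals is specified by its *cut bits*, which mark the right endpoints. Let $B$ be such a partition refining another one, $A$. Call a map $f:\{1,\dots,m\}\to B$ *admissible* if

- for every line $i$, the interval $f(i)$ lies in the interval of $A$ containing $i$, and
- every $I\in B$ has exactly $|I|$ preimages.

**Lemma 2.** For all $m$ and $L$ there is a network of cost $O(mw\log(L+2))$ with the following property. Its input is an array and the cut bits of $A$ and $B$, where $B$ refines $A$ and has at most $L$ more intervals. For each such input, its legal states correspond one-to-one with the admissible maps. In the state for $f$, it permutes the records so that the record from line $i$ ends in $f(i)$.

*Proof.* Pad $m$ to a power of 2 with one interval common to $A$ and $B$. If $L=0$ or $m=1$, there is exactly one admissible map and nothing to do.

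Otherwise let $C\in A$ and $I\in B$ be the intervals containing line $m/2$. Write $C=C_-\cup I\cup C_+$, with $C_-$ to the left of $I$ and $C_+$ to its right. Two choice neurons on each line select one of $-,0,+$. Tests exclude the fourth bit pattern and force the choice $0$ outside $C$. They also require exactly $|C_-|$ choices of $-$ and $|C_+|$ choices of $+$.

Let the choices travel with the records. Use Lemma 1 to exchange the records in $C_-$ that did not choose $-$ with the records outside $C_-$ that did. Then do the same for $C_+$. The resulting permutation $\sigma$ depends only on the partitions and the choices.

Let $A'$ be $A$ with $C$ replaced by the nonempty sets among $C_-,I,C_+$. An admissible $f$ determines a choice for each line $i\in C$, according to which of these three sets contains $f(i)$. These choices pass the tests, and $f'=f\circ\sigma^{-1}$ is admissible for $(A',B)$. Conversely, any choices that pass the tests, together with any $f'$ admissible for $(A',B)$, give an admissible $f=f'\circ\sigma$ that induces those choices. The two constructions are inverse to each other.

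Only the interval $I$ of $A'$ can meet both halves of the array, and $f'$ is constant on $I$ because $I\in B$. Hence $f'$ is equivalent to an independent pair of admissible maps, one for the restriction of $(A',B)$ to each half.

The two restrictions together have at most $L$ extra intervals, so one of them has at most $\lfloor L/2\rfloor$. If the second half has more than that, swap the halves, including their cut bits. Apply the networks for $(m/2,L)$ and $(m/2,\lfloor L/2\rfloor)$, and undo the swap. The correspondence follows by induction.

For an absolute constant $\kappa$, the cost satisfies

$$T(m,L)\le T(m/2,L)+T(m/2,\lfloor L/2\rfloor)+\kappa mw .$$

Induction gives $T(m,L)\le2\kappa mw\lceil\log_2(L+1)\rceil$. Q.E.D.

Take $A$ to be a single interval and $B$ to consist of singletons.

**Corollary 1.** For $N\ge2$ there is a quadratic penalty on $O(N\log N)$ binary variables, of bounded degree and with bounded integer coefficients in its local terms, that has exactly $N!$ zeros. These zeros set a network of $O(N\log N)$ selectors to the $N!$ different permutations of its $N$ inputs.

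At least $\log_2N!$ variables are necessary. Unlike (Friedl et al., 2026), we do not display the permutation as a list of binary numerals. Routing such numerals through the selectors would cost $O(N\log^2N)$ again, but inference only needs the features to be routed.

## 3 RECURSIVE GRAMMARS

### 3.1 The Grammar

A grammar has a start type, at most $K$ types, and at most $K$ rules. Each rule $r$ has a constant vector $\theta_r$, which holds its offsets, variances and chemical potential. Each node $v$ of a derivation tree has a hidden vector $\mathbf x_v\in\mathbb R^D$. The image is a list $\mathbf X_1,\dots,\mathbf X_N$. Rules have three forms.

| Rule | Form | Energy at a node $v$ |
|---|---|---|
| composition | $\alpha\to\beta\,\gamma$ | $H(\theta_r;\mathbf x_v,\mathbf x_{v_1},\mathbf x_{v_2})$, for the children $v_1,v_2$ |
| observation | $\alpha\to\text{dot}$ | $H(\theta_r;\mathbf x_v,\mathbf X_k,0)$, for the assigned feature $k$ |
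| deletion | $\alpha\to\text{nothing}$ | $H(\theta_r;\mathbf x_v,0,0)$ |

An *explanation* $\xi$ is an ordered derivation tree from the start type, with a rule at each node, together with an injection from its observation nodes into $\{1,\dots,N\}$. Unassigned features are noise. Writing $H_v$ for the entry in the table, the energy is

$$E(\xi,\mathbf x)=H(\theta_{\rm root};\mathbf x_{\rm root},0,0)+\sum_vH_v+\sum_{k\ \rm noise}H(\theta_{\rm noise};0,\mathbf X_k,0). \tag{3}$$

The posterior is taken to be proportional to $e^{-E}$ on explanations with at most $n$ nodes.

We use no property of $H$. In particular it may contain terms $-\log\delta(\cdot)$, as the grammars of (Mjolsness, 1990) do, so a rule can copy a vector to a child. Alternative rules for one type express specialization. A composition energy may couple the two siblings. Types may be shared between rules and may recur.

### 3.2 Changing Variables

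We need two lemmas about moving data and one about trees. The first is the standard method of reading by sorting (Nassimi and Sahni, 1981).

**Lemma 3.** Given $q\ge2$ records of width $W$ and $q$ indices in binary, a network without choice neurons can deliver to each index the record it names, at cost $O(q\log q\,(W+\log q))$.

*Proof.* Give record $j$ the key $2j$, and give a request for it the key $2j+1$. Sort these $2q$ items with a network of $O(q\log q)$ comparators (Ajtai et al., 1983). Scan from the left, copying each record into the requests that follow it. Then undo the swaps in reverse order. Q.E.D.

**Lemma 4.** Let $m$ be a power of 2. Suppose we are given the binary endpoints of a partition of $m$ lines into $L\ge2$ possibly empty intervals, and a record of width $w$ for each interval. A network without choice neurons can write on every line the record of its interval, at cost

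$$O\big(mw\log L+w(L\log 2m)^{O(1)}\big).$$

*Proof.* Let $q$ be the least power of 2 with $q\ge L^2$. If $m\le q$, compare every line with every endpoint.

Otherwise cut the array into $q$ blocks of $h=m/q$ lines. For each interval, prepare one block filled with its record. For each nonempty interval, also prepare the correct contents of the block containing its right endpoint. Each block of this second kind is assembled from $L$ interval indicators of length $h$. Apart from arithmetic on the endpoints, all this costs $O(L^2hw)=O(mw)$.

A block that meets two intervals contains a right endpoint. So every block of the desired output is one of the at most $2L$ prepared blocks, and arithmetic on the endpoints finds which one. Apply Lemma 3 with $W=hw$. Q.E.D.

We call this operation *painting*. It also converts binary endpoints into cut bits, since the cut bits are constant on each of at most $2L$ intervals.

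A *piece* with *description* $(\alpha,\beta,s)$ is a derivation tree whose root has type $\alpha$, of the following kind.

- If $\beta=\bot$, the tree is complete and has $s$ nodes.
- If $\beta$ is a type, one leaf of type $\beta$, the *hole*, is left unexpanded, and there are $s$ other nodes.

We call $(\alpha,\beta)$ the *tag* and $s$ the *size*. There is one piece of size 0 if $\alpha=\beta$, namely the bare hole, and none otherwise.

For $s\ge1$, a *split* of $(\alpha,\beta,s)$ is one of the following.

**(i)** If $s=1$ and $\beta=\bot$: an observation or deletion rule for $\alpha$. This split has no parts.

**(ii)** A composition rule $\eta\to\gamma_1\gamma_2$, a side $i\in\{1,2\}$ if $\beta\ne\bot$, and integers $s_0,s_1,s_2\ge0$. Its *parts*, numbered 0, 1 and 2, are

$$(\alpha,\eta,s_0),\qquad(\gamma_1,\beta_1,s_1),\qquad(\gamma_2,\beta_2,s_2).$$

Here $\beta_i=\beta$ on the chosen side, and every other $\beta_p$ is $\bot$. We require

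$$s_0+s_1+s_2=s-1,\qquad s_0<s/2,\qquad
\begin{cases}s_1,s_2\le s/2&\text{if }\beta=\bot,\\ s_i\le s/2&\text{if }\beta\ne\bot.\end{cases} \tag{4}$$

We also require every part of size 0 to have a tag of the form $(\gamma,\gamma)$.

**Lemma 5.** For $s\ge1$, the pieces with description $(\alpha,\beta,s)$ correspond one-to-one with the choices of a split and of one piece for each of its parts.

*Proof.* The *weight* of a node is the number of nodes in its subtree, not counting the hole. The nodes of weight greater than $s/2$ form a path starting at the root. If there is no hole, let $v$ be the last node of this path. If there is a hole, let $v$ be the last node of weight greater than $s/2$ on the way from the root to the hole. The hole has weight 0, so $v$ is not the hole.

If $v$ is a leaf, then there is no hole and $1>s/2$, so we have case (i). Otherwise cut at $v$. Part 0 is the piece with the subtree of $v$ replaced by a hole, and parts 1 and 2 are the subtrees of the children of $v$. The choice of $v$ gives (4).

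Conversely, glue three pieces together at a node carrying the chosen rule. The inequalities (4) say exactly that this node is the $v$ of the glued piece. Q.E.D.

**Theorem 1.** There is an absolute constant $c$ for which the following holds. Let $K,n,N\ge2$, and take any grammar as in Section 3.1. There is a network of cost

$$O\Big(N\log N+\min\big\{\,n\log K+K^c,\ \ (n+K)\log^2(n+K)\,\big\}\Big), \tag{5}$$

in which each free neuron has a binary *alive* flag, such that:

**(a)** Its legal states correspond one-to-one with the explanations having at most $n$ nodes.

**(b)** In the state for $\xi$, the alive free neurons correspond one-to-one with the nodes of $\xi$. With these neurons as the vectors $\mathbf x_v$, the enabled fit units compute exactly the terms of (3), each once.

Moreover:

**(c)** If $K\ge4$ and $n\ge2N$, there is such a grammar for which every one-to-one encoding of these explanations by 0/1 variables needs $\Omega(N\log N+n\log K)$ variables.

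*Notes.* (1) The implied constants are absolute, and the wiring does not depend on the feature values. (2) Under the hypotheses of (c), the bound (5) is optimal for $K\le n^{1/c}$, and it is within a factor $O(\log K)$ of optimal for all $K\le n$. (3) No auxiliary permutations occur in (a).

*Proof of Theorem 1.* Steps 1–7 give the first bound in (5), Step 8 gives the second, and Step 9 proves (c).

**Step 1. A schedule of splits.** Let $J=\lceil\log_2n\rceil$. Begin with one description $(\text{start},\bot,s)$, where $1\le s\le n$. For each *level* $j=J,J-1,\dots,0$, perform two *rounds*. In a round, every current description of size greater than $2^{j-1}$ is split and replaced by its parts of positive size. The other descriptions wait.

All sizes are at most $2^j$ when level $j$ begins. This holds for $j=J$. Assume it for $j$. By (4), a part of size greater than $2^{j-1}$ produced in the first round has no hole. The second round splits it into parts of at most half its size. So all sizes are at most $2^{j-1}$ when the level ends. In particular, nothing remains after level 0.

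By Lemma 5 and induction, the derivation trees with at most $n$ nodes correspond one-to-one with the ways of choosing the initial size and completing all the rounds. Each node of the tree is the node $v$ of exactly one split.

The current sizes always sum to at most $2^J$. Hence a round at level $i$ makes fewer than $2^{J-i+1}$ splits, and each split adds at most two to the number of descriptions. Throughout level $j$, that number is therefore at most

$$1+\sum_{i=j}^J4\cdot2^{J-i+1}<2^{J-j+4}. \tag{6}$$

**Step 2. The state before a round.** At level $j$ we use an array of $m=m_j=2^{J-j+5}$ lines, and we maintain the following invariant.

- The array is partitioned into one possibly empty interval for each tag, in a fixed order. The endpoints of this partition $A$ are held in binary.
- Each line has an occupancy bit. The occupied lines in the interval of a tag correspond one-to-one with the current descriptions having that tag.
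- An occupied line holds its size, in $j+1$ bits. It also holds two analog values, the *top value* and the *hole value*. The latter is ignored if there is no hole.

The width is thus $O(j+1)$, independently of $K$. The placement of descriptions on lines will be a function of the earlier choices.

Initially, the interval of $(\text{start},\bot)$ is the whole array and only line 1 is occupied. Its size is given by choice neurons, tested to lie in $[1,n]$. Its top value is a free neuron $\mathbf x_{\rm root}$ that is always alive, and an enabled fit unit computes the first term of (3).

**Step 3. Choosing rules.** Give each tag a list of *labels*: "vacant", "wait", and one label for each shape that a split with this tag can have. A shape of kind (i) is a rule. A shape of kind (ii) is a rule, a side if there is a hole, and the set of indices $p$ with $s_p=0$. We list only shapes whose parts of size 0 have tags of the form $(\gamma,\gamma)$. Labels of different tags are regarded as different, so there are $L=O(K^3)$ labels in all. A label determines the tags of its parts.

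Choice neurons give a count for each label, in binary. Tests require the counts belonging to each tag to sum to the length of its interval. The counts then define a refinement $B$ of $A$ with one interval for each label, in a fixed order. Empty intervals are disregarded. Paint the cut bits of $A$ and $B$, and apply Lemma 2.

An assignment of labels to lines determines its own counts. So the legal settings of the counts and of the network of Lemma 2 correspond one-to-one with the ways of giving each line a label of its tag. Each record now lies in the interval of its label.

**Step 4. Choosing sizes.** Paint on each line the vector $\theta_r$ of its rule, or 0 if it has none. Also paint $O(1)$ bits giving the kind of label, the form of the rule, the side, and the set of vanishing sizes. Give each line choice neurons for $s_0,s_1,s_2$, with $j+1$ bits each. The tests are as follows.

- The label is "vacant" exactly when the record is unoccupied.
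- An occupied record has the label "wait" exactly when $s\le2^{j-1}$.
- A label of kind (i) has $s=1$.
- For a label of kind (ii), the conditions (4) hold, and the $s_p$ vanish exactly as the label says.
- On every line whose label is not of kind (ii), $s_0=s_1=s_2=0$.

These tests cost $O(j+1)$ per line. Given the earlier rounds, the legal settings of Steps 3 and 4 correspond one-to-one with the ways of choosing a split for every description that is due to be split.

**Step 5. Attaching the vectors.** Give each line three free neurons $\mathbf z_0,\mathbf z_1,\mathbf z_2$, with $\mathbf z_p$ alive exactly when $s_p>0$. On a line that splits at $v$, use selectors to set

$$\mathbf x_v=\begin{cases}\mathbf z_0&\text{if }s_0>0,\\ \text{top value}&\text{if }s_0=0,\end{cases}
\qquad
\mathbf x_{v_p}=\begin{cases}\mathbf z_p&\text{if }s_p>0,\\ \text{hole value}&\text{if }s_p=0.\end{cases}$$

The second equation is used for $p=1,2$ in case (ii). There, $s_p=0$ means that the child $v_p$ is the hole. Part 0 receives the old top value, with $\mathbf x_v$ as its hole value. Part $p\in\{1,2\}$ receives $\mathbf x_{v_p}$ as its top value, with the old hole value.

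Each line has a fit unit, enabled exactly when the line splits, whose arguments are those in the table of Section 3.1. The feature for an observation rule is supplied in Step 7.

Fix a completed sequence of rounds, and hence a tree. Call a node of a piece *interior* if it is neither the root nor the hole of that piece. We claim that two statements hold before every round.

- The nodes not yet given a free neuron are exactly the interior nodes of the current pieces.
- The top and hole values of each piece are the neurons given to its root and its hole.

Both hold initially. A split removes $v$ from the interior exactly when $s_0>0$, and it removes $v_p$ exactly when $s_p>0$. It removes no other node. These nodes receive $\mathbf z_0$ and $\mathbf z_p$, respectively, so both statements persist.

At the end no interior nodes remain. The alive neurons therefore correspond one-to-one with the nodes, and each node has exactly one enabled fit unit with the correct hidden arguments.

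**Step 6. Restoring the invariant.** Form three arrays of $m$ lines. In array $p$, a line holds part $p$ of its split if $s_p>0$. Waiting descriptions are placed in array 0. Concatenate the three arrays.

Fix a label and an index $p$. The interval of that label in array $p$ either contains no description, or is filled with descriptions of a single tag. Which case occurs, and the tag, depend only on the label and on $p$. Call the filled intervals *runs*. There are at most $3L$ runs, and by (6) their total length is less than $m/2$.

Let $h$ be the largest power of 2 not exceeding $m/(12L)$, or let $h=1$ if there is none. Cut the concatenated array into blocks of $h$ lines. There are $O(L)$ blocks. List the nonempty runs in order of their tags, breaking ties in a fixed way. For each run, list all blocks that meet it, repeating a block if it meets several runs. The listed blocks contain at most

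$$m/2+3L\cdot2(h-1)\le m$$

lines. Copy them by Lemma 3 into the next array, which has $m$ or $2m$ lines. Fill any remaining space with copies of the first block, and assign that space to the last tag.

Now paint the occupancy bits. Within the blocks copied for a given run, mark as occupied only the lines of that run. Leave the remaining space unoccupied. This pattern is constant on $O(L)$ intervals, and it makes each description occupy exactly one line. All block indices and endpoints are computed from the counts by $(LJ)^{O(1)}$ gates. The invariant is restored without any choice neuron.

By Lemmas 2–4, a round at level $j$ costs $O(m_j(j+1)\log K)+(KJ)^{O(1)}$. Since $\sum_j(j+1)2^{-j}$ converges, all rounds together cost

$$O(n\log K)+(K\log 2n)^{O(1)}.$$

For fixed $a$ we have $(K\log2n)^a\le K^{2a}+(\log2n)^{2a}=O(K^{2a}+n)$. The total is therefore $O(n\log K+K^c)$.

**Step 7. Attaching the image.** All rounds together contain $O(n)$ lines. Count the number $\nu$ of those carrying observation rules, and test that $\nu\le N$.

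Apply Lemma 2 to the $N$ features, with $L=N$. Take $A$ to be one interval. Take $B$ to consist of $\{1\},\dots,\{\nu\}$ and, if $\nu<N$, the interval $\{\nu+1,\dots,N\}$. The legal states then correspond one-to-one with the ordered selections of $\nu$ distinct features. Give each of these $N$ output lines a noise fit unit, enabled exactly when its index exceeds $\nu$.

Append one new line for every line of every round. Mark the first $\nu$ feature lines red, and mark blue the new lines belonging to observation rules. Lemma 1 delivers the selected features to the fit units of those rules. The pairing is fixed by the tree's state. So, for each tree, the ordered selections correspond one-to-one with the injections from its observation nodes into the features.

This step costs $O(N\log N+n)$. With Steps 1–6, it proves (a), (b) and the first bound.

**Step 8. Many rules.** Keep the schedule and Steps 5 and 7, but let each record carry its tag explicitly in $O(\log K)$ bits. Each line now has choice neurons for a rule index, a side and three sizes. Tests force unused choices to a fixed value, and require a split exactly on the occupied lines that are due.

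The rule indices are choice neurons, so one application of Lemma 3, placed before all the rounds, can fetch the form, the types and $\theta_r$ for all $O(n)$ lines. This costs $O((n+K)\log^2(n+K))$. The definition of a split is then tested directly on each line.

To replace Step 6, count the descriptions in the three arrays, say $u$ of them. By Lemma 1, exchange the occupied lines beyond position $u$ with the vacant lines up to position $u$. By (6), the descriptions now fit into the next array. A round costs $O(m_j(j+\log K))$, and the sum over rounds is $O(n\log K)$.

Legal states again correspond one-to-one with completed sequences of rounds and injections. This proves the second bound.

**Step 9. The lower bound.** Take one type $S$, with $K-2$ distinct rules $S\to SS$, one observation rule and one deletion rule. Fix a tree shape with $t=\lfloor(n-1)/2\rfloor$ internal nodes. It has $t+1\ge N$ leaves. Let its first $N$ leaves be observations and the others deletions.

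This shape alone gives $N!\,(K-2)^t$ explanations. Since $t\ge n/4$ and $K-2\ge\sqrt K$, the logarithm of their number is $\Omega(N\log N+n\log K)$. Q.E.D.

### 3.3 The Objective Function

Let $b$ be a binary state, let $\mathbf z_i$ be the free neurons, and let $a_i$ be their alive flags. Define

$$E_{\rm net}(b,\mathbf z)=\sum_{\text{fit units}}(\text{output of the unit})+\pi\sum_i(1-a_i)\,|\mathbf z_i|^2 . \tag{7}$$

**Corollary 2.** Suppose that the posterior of Section 3.1 is normalizable. Take the distribution proportional to $e^{-E_{\rm net}}$ on the legal states, and integrate out the free neurons that are not alive. Under the correspondences of Theorem 1, the result is exactly that posterior.

*Proof.* By Theorem 1(b), the first sum in (7) equals $E(\xi,\mathbf x)$ and involves only alive neurons. Each other free neuron contributes $\int e^{-\pi|\mathbf z|^2}d\mathbf z=1$. By Theorem 1(a), each explanation occurs once. Q.E.D.

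### 3.4 Comparison with Frameville

The grammar of the Frameville theorem is a special case. Write the objects of a scene, the clusters $s$ of a model $\alpha$, and the dots $t$ of a cluster as lists:

$$\begin{aligned}
\text{scene}&\to(\alpha,1)\ \text{scene}\ \mid\ \text{nothing},\\
(\alpha,s)&\to(\alpha,s,1)\ (\alpha,s+1),\\
(\alpha,s,t)&\to\text{slot}(\alpha,s,t)\ (\alpha,s,t+1),\\
\text{slot}(\alpha,s,t)&\to\text{dot}\ \mid\ \text{nothing}.
\end{aligned}$$

A list that has passed its last entry has only a deletion rule. Delta terms copy the object or cluster location along its list and into its slots, and they pin the vectors of scene nodes to 0. The first, second and fourth lines carry the object, cluster and dot terms of equation (50) of (Mjolsness, 1990).

To prescribe the number of objects, test the number of scene nodes. This needs one more painted or fetched bit per line and a counter of cost $O(n)$. The explanations that pass the test are exactly the pairs $(P,C)$ allowed by Mjolsness's constraints (60). The first line records $C$, and the injection records $P$. Here $K$ is proportional to the size of the model base. Taking $n$ proportional to the number of objects times the size of the largest model excludes no explanation.

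For a fixed model base and a number of objects proportional to $N$, the comparison is as follows.

| | Frameville theorem | Theorem 1 |
|---|---|---|
| Binary neurons | $\Theta(N^2)$ | $O(N\log N)$ |
| Parameter-fit terms | $\Theta(N^2)$ | $O(N)$ |
| Legal states per explanation | factorially many | one |
| Entropy terms | log-factorials | none |

If the objects can supply at least $N$ dots, there are at least $N!$ explanations. So $N\log N$ is the optimal order for Mjolsness's own grammar as well.

## 4 DISCUSSION

The Frameville variables name each instance, its model and its parent explicitly. The construction above avoids this. Canonical splitting fixes the identity of each instance, position in an array records its type, and a single legal routing records each correspondence. Only sizes are carried as numerals, and they are short in the rounds that have many lines.

The theorem has definite limits. Explanations must be trees of bounded size, so context-sensitive rules and parts with several parents are not covered. The expander in Lemma 1 makes the constants far too large for practical use, and we have not tried to make the circuits shallow. We treat legality as a hard constraint, as the Frameville theorem does. We have not shown that annealing or Mean Field Theory works well in these variables, and a small change in an explanation may change many neurons.

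Two questions remain. One is whether the term $K^c$ can be replaced by $K\log K$, which would give the optimal size for all $K\le n$. The other is whether a net of comparable size can also keep neighbouring explanations close together, as local dynamics would require.
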